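# On the Number of Environments Needed to Train Adversarially Robust Linear Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou and Liu (NeurIPS 2023) give two bounds for out-of-distribution (OOD) adversarial robustness. One decays as $t^{-1/2}$ in the number $t$ of training environments, and the other pays for the adversarial discrepancy between environments. We determine how far these bounds can be improved for a norm-bounded linear head with the logistic loss on fixed, bounded, $l$-dimensional features. Suppose that the environments are i.i.d., supply $n$ examples each and have root-mean-square discrepancy at most $\tau\le1$, and that the attack moves the features by at most $\epsilon\le 1$. In the worst case over feature extractors and attacks, the minimax expected excess risk has order

$$\min\Big\{\tau,\ \tau\sqrt{\tfrac lt},\ \tfrac{\tau+\epsilon}{\sqrt t},\ \tfrac lt\Big\}+\min\Big\{\tfrac1{\sqrt{tn}},\ \tfrac l{tn}\Big\}.$$

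Hence, for a target excess risk between $\tau^2$ and a small multiple of $\tau$, robustness multiplies the required number of environments by $\Theta(\min\{l,1+\epsilon^2/\tau^2\})$. The order of the required number of examples does not change. When $\tau\le\epsilon^2/l$, the factor $l$ is unavoidable even for learners that output arbitrary predictors.

## 1 Introduction

A model that must work in unseen environments is trained with two resources, examples and environments. The second is usually the scarcer one: another image from a known hospital is cheaper than another hospital. If the model must also withstand **adversarial attacks**, we would like to know which resource pays for the robustness.

Zou and Liu [25] analyze **OOD adversarial robustness** in two settings. When $t$ environments are drawn from a prior, their Theorem 3.1 and Corollary 3.2 give the rate $t^{-1/2}$, however similar the environments are. Their Remark 1 asks for a faster rate, and their Theorem 3.3 responds with sampling terms that decay in the number $n$ of examples per environment. The price is an average **adversarial discrepancy** between environments, which does not decay with $t$.

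If this discrepancy has size $\tau$, the two results suggest an environment term $\min\{\tau,t^{-1/2}\}$. However, an average of $t$ independent fluctuations of size $\tau$ has size $\tau t^{-1/2}$. Can the minimum be improved to the product?

We answer this question for norm-bounded linear heads trained with the logistic loss on fixed bounded features. This is an instance of the class $\mathcal H_f$ to which [25, §4.2] apply their bound. **Without an attack, the product is attainable in every dimension. Under an attack of constant strength in dimension $l\ge t$, the minimum is optimal.** Table 1 shows the transition.

Table 1: Orders of the resources that are necessary and sufficient, in the worst case, for expected excess risk $a$, where $\tau^2\le a<c\tau$ and $c$ is a universal constant. The attack moves the $l$-dimensional features by at most $\epsilon$. In each row, $\tau$ bounds the discrepancy under that row's attack.

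| Attack | Environments $t$ | Examples $tn$ |
|---|---|---|
| None | $\tau^2/a^2$ | $\min\{1/a^2,\,l/a\}$ |
| Strength $\epsilon$ | $\min\{l,\,1+\epsilon^2/\tau^2\}\cdot\tau^2/a^2$ | $\min\{1/a^2,\,l/a\}$ |
| Strength $1$, with $l\ge\tau^{-2}$ | $1/a^2$ | $1/a^2$ |

Within this setting, our **contributions** are the following.

1. We determine the minimax excess risk up to universal constants, jointly in $t,n,l,\tau,\epsilon$.
2. We give a hard example whose environments are small rotations of one distribution. The feature extractor is Lipschitz, and the clean features have the same law in every environment. For $\tau\le\epsilon^2/l$, a second construction extends the lower bound on environments to arbitrary predictors and to attacks in any norm.
3. We give an algorithm that attains the rate when tuned with $\tau$ and $\epsilon$. It pools the data and never uses the environment labels.

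We review earlier work in §2, state the results in §3, describe the algorithm in §4 and conclude in §5. All proofs are in Appendix A.

## 2 Related Work

### 2.1 Adversarial robustness

Schmidt et al. [20] show that robustness requires more examples in a Gaussian model. In the distribution-free setting, VC classes are robustly learnable [18], and Montasser [17] and Hanneke and Shaeiri [10] recently proved that the number of examples needed is linear in the VC dimension. The rates in [10] match those of ordinary PAC learning. These works concern one environment. In our model robustness is also free in examples, but it has a cost in environments.

### 2.2 Out-of-distribution generalization

Sampling first environments and then examples is a standard model of domain generalization [1]. Hu et al. [13] use it for unseen clients in federated learning and obtain fast rates under Bernstein-type conditions. Wang et al. [24] prove lower bounds on the number of environments. Dwork et al. [6] characterize the number needed to perform well on most environments, and adversarially chosen environments are studied in [5]. These works do not consider test-time attacks. We ask how much a small discrepancy reduces the number of environments, and how an attack changes the answer.

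### 2.3 Robustness under domain shifts

The closest work is [25], whose discrepancy is an adversarial version of the $\mathcal Y$-discrepancy [16]. Deng et al. [4] show that an attack can only increase the Rademacher complexity of the class $\mathcal H\Delta\mathcal H$ for linear models. That result compares terms in upper bounds. We compare minimax risks, and to our knowledge this is the first tight determination of the cost of robustness in environments.

Our tools have the following origins. Replace-one stability is from [3, 21]. The optimization error of Gibbs distributions is studied in [14], the shrinking argument we use for it appears in [11], and their stability is derived from log-concavity in [9]. The barrier geometry is from [19]. The term $\min\{(tn)^{-1/2},l/(tn)\}$ has the familiar form of single-distribution rates, and we do not count it as a contribution; see [12, 15] for fast rates by stability. The lower bounds use Assouad's method [23]. Their losses, in which a maximum hides a large slope in a small region, are in the spirit of Feldman's construction [7].

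## 3 Theoretical Analysis of the Number of Environments

**Notations.** We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ is the Euclidean norm. The standard basis vectors are $e_i$, and $\preceq$ is the semidefinite order. The point of $[a,b]$ nearest to $u$ is $\operatorname{clip}(u;a,b)$. The letters $c,C$ and their variants denote positive universal constants.

**Setups.** The labels are $\pm1$. A known feature extractor $f:\mathcal X\to\mathbb R^l$ satisfies $\|f(x)\|\le1$. A known attack assigns to each input a set $\mathcal B(x)\ni x$. The pair $(f,\mathcal B)$ has **strength at most $\epsilon$** if

$$\|f(x')-f(x)\|\le\epsilon\quad\text{for all }x\text{ and all }x'\in\mathcal B(x).$$

For instance, $f$ may be $1$-Lipschitz and $\mathcal B(x)$ a ball of radius $\epsilon$. Strength $0$ is standard learning.

Let $\phi(u)=\ln(1+e^{-u})$. For a predictor $h:\mathcal X\to\mathbb R$, an environment $\mathcal D$ and a prior $p$ over environments, define

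$$\mathcal R_{\mathcal D}(h)=\mathbb E_{(x,y)\sim\mathcal D}\sup_{x'\in\mathcal B(x)}\phi(yh(x')),\qquad \mathcal L_p(h)=\mathbb E_{\mathcal D\sim p}\mathcal R_{\mathcal D}(h).$$

We assume the usual measurability conditions. A **head** is a vector in $W=\{w\in\mathbb R^l:\|w\|\le1\}$, identified with the predictor $\langle w,f(\cdot)\rangle$. The adversarial discrepancy of [25] for this class is

$$d(P,Q)=\sup_{w\in W}|\mathcal R_P(w)-\mathcal R_Q(w)|.$$

We call $p$ **$\tau$-aligned** if $\mathbb E\,d(\mathcal D,\mathcal D')^2\le\tau^2$ for independent $\mathcal D,\mathcal D'\sim p$.

### 3.1 The Average Case

As in [25, §3.1], we draw $\mathcal D_1,\dots,\mathcal D_t$ independently from $p$, and then $n$ independent examples from each. The minimax excess risk is

$$\mathfrak M=\sup_{(\mathcal X,f,\mathcal B)}\ \inf_{\hat w}\ \sup_{p}\ \Big(\mathbb E\,\mathcal L_p(\hat w)-\min_{w\in W}\mathcal L_p(w)\Big).$$

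Here $(f,\mathcal B)$ has strength at most $\epsilon$, the learner $\hat w$ takes values in $W$ and may be randomized, and $p$ is $\tau$-aligned. Put

$$r=\min\Big\{\tau,\ \tau\sqrt{\frac lt},\ \frac{\tau+\epsilon}{\sqrt t},\ \frac lt\Big\},\qquad \rho(N)=\min\Big\{\frac1{\sqrt N},\ \frac lN\Big\}.$$

**Theorem 3.1.** *For all integers $t,n,l\ge1$ and all $\tau,\epsilon\in[0,1]$,*

$$c\,\big(r+\rho(tn)\big)\le\mathfrak M\le C\,\big(r+\rho(tn)\big).$$

Solving for $t$ and $tn$ separates the two resources.

**Corollary 3.2.** *Let $0<a<c\tau$, with $c$ as in Theorem 3.1, and define*

$$T(a)=\min\Big\{\frac{l\tau^2}{a^2},\frac{(\tau+\epsilon)^2}{a^2},\frac la\Big\},\qquad S(a)=\min\Big\{\frac1{a^2},\frac la\Big\}.$$

*If $\mathfrak M\le a$, then $t\ge c'T(a)$ and $tn\ge c'S(a)$. Conversely, $t\ge C'T(a)$ and $tn\ge C'S(a)$ imply $\mathfrak M\le a$. For $a\ge\tau^2$,*

$$T(a)=\Theta\Big(\frac{\tau^2}{a^2}\min\Big\{l,\ 1+\frac{\epsilon^2}{\tau^2}\Big\}\Big).$$

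**Remark 1.** *One environment with many examples already gives excess risk $O(\tau)$. Reducing this to a small fixed fraction of $\tau$ takes a constant number of environments without an attack, and order $\min\{l,1+\epsilon^2/\tau^2\}$ environments with one. The cost therefore depends on the strength of the attack relative to the shift. For $l\ge t$, the term $r$ equals $\tau t^{-1/2}$ when $\epsilon=0$ and has order $\min\{\tau,t^{-1/2}\}$ when $\epsilon=1$.*

### 3.2 Hard Examples

The lower bound already appears in a noiseless, many-direction relative of the rotation model in [25, Example 1].

**Example 1.** Let $\mathcal X=\mathbb R^{k+1}$, with coordinates $x_0,\dots,x_k$, and let $\mathcal B(x)$ be the Euclidean unit ball around $x$. Fix an acute angle $\alpha$ with $\omega:=2\sin\alpha\le1/10$. For $j\in[k]$ and $s\in\{\pm1\}$, rotate $2e_0$ by $\alpha$ towards $se_j$ to obtain

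$$\mu_{j,s}=2\cos\alpha\,e_0+s\omega e_j.$$

In the environment $\mathcal D_{j,s}$, the label $Y$ is uniform and $X=Y\mu_{j,s}$. Let $u(x)=\operatorname{clip}(1+\omega-\max_{i\in[k]}|x_i|;0,\omega)$, and define

$$F_0(x)=\operatorname{clip}(x_0;-u(x),u(x)),\qquad F_i(x)=\operatorname{sign}(x_i)\operatorname{clip}(10|x_i|-8;0,1)\quad(i\in[k]).$$

The feature $f(x)$ is the projection of $\frac{\epsilon}{11}F(x)$ onto the unit ball, padded with zeros to dimension $l$.

**Theorem 3.3.** *Let $l\ge2$, $\tau,\epsilon\in(0,1]$ and $k=\min\{l-1,t\}$. For a suitable $\alpha$, Example 1 has the following properties.*

*(1) The extractor $f$ is $\epsilon$-Lipschitz, so the strength is at most $\epsilon$.*

*(2) The law of $(f(X),Y)$ is the same in all environments.*

*(3) Any two environments have adversarial discrepancy at most $\tau$.*

*(4) For every $n$ and every learner with values in $W$, some prior on these environments gives expected excess risk at least $c\min\{\tau,\tau\sqrt{l/t},\epsilon/\sqrt t,l/t\}$.*

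**Remark 2.** *Each rotation lets the attacker reach one new extreme point in feature space. This changes the value of the risk by at most $\tau$, but changes its slope by order $\epsilon$ on a small set of heads. Such sets can be arranged in about $\min\{l,\epsilon^2/\tau^2\}$ independent directions, and each environment carries information about only one of them. By (2), a penalty that aligns clean features cannot see this.*

Theorem 3.3 restricts the learner to linear heads. For small discrepancies, lifting the restriction does not help.

**Theorem 3.4.** *Let $l\ge2$, $\epsilon\in(0,1]$, $0<\tau\le\epsilon^2/l$ and $t\ge1$. Let $\mathcal B(x)$ be the unit ball around $x$ in any norm on $\mathbb R^m$, $m\ge1$. There are a piecewise linear $f$ of strength at most $\epsilon$ and a finite family of $\tau$-aligned priors such that:*

*(1) under each prior, some head minimizes $\mathcal L_p$ among all predictors $h:\mathbb R^m\to\mathbb R$;*

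*(2) for every $n$, every learner that outputs an arbitrary predictor has expected excess risk at least $c\,r$ under one of the priors.*

## 4 Algorithm

Let $\widehat{\mathcal R}$ be the empirical adversarial risk on the $tn$ pooled examples. Adversarial training minimizes a regularized version of $\widehat{\mathcal R}$. We average over its near-minimizers instead, with a weight that vanishes on the boundary of $W$.

**Algorithm 1** (Gibbs adversarial training with a barrier)

- **Input:** the pooled data and a parameter $\lambda>0$.
- Form the log-concave density $\pi(w)\propto(1-\|w\|^2)^l\exp\big(-l\,\widehat{\mathcal R}(w)/\lambda\big)$ on $W$.
- **Output:** $\hat w=\int w\,d\pi$.

**Theorem 4.1.** *Let $\tau,\epsilon\in[0,1]$, let $(f,\mathcal B)$ have strength at most $\epsilon$, and let $p$ be $\tau$-aligned. For every $\lambda\ge r+\rho(tn)$, Algorithm 1 satisfies*

$$\mathbb E\,\mathcal L_p(\hat w)-\min_{w\in W}\mathcal L_p(w)\le1004\,\lambda.$$

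The difficulty is that the discrepancy controls values of the risks, whereas stability arguments usually need gradients. Lemma A.7 reduces the cost of replacing an environment to the variance, under a Gibbs distribution, of a difference of two population risks. The squared discrepancy bounds this variance directly, which gives the term $\tau\sqrt{l/t}$. For the dimension-free term, we split the difference into a smooth clean part and an $O(\epsilon)$-Lipschitz remainder. The barrier lets us convert a bound on the values of the smooth part into a bound on its gradient, even near the boundary.

## 5 Conclusion

For bounded logistic linear heads, we have determined how much a small adversarial discrepancy can improve the average-case rate. Robustness can raise the required number of environments by a factor as large as the feature dimension, without changing the order of the required number of examples.

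The results hold in expectation and in the worst case over fixed feature extractors. They do not settle the cost for linear extractors, for the 0-1 loss, or for unrestricted predictors when $\tau>\epsilon^2/l$.

## A Proofs

We use the following facts about $\phi$ throughout. On $\mathbb R$, we have $-1<\phi'<0$, $0<\phi''\le1/4$ and $\phi(-u)-\phi(u)=u$. On $[-1,1]$, we have $\phi''\ge1/6$. In particular,

$$\ln2-\tfrac u2\le\phi(u)\le\ln2-\tfrac u2+\tfrac{u^2}8,\tag{A.1}$$

and $u^2/12$ can be added to the lower bound when $|u|\le1$.

### A.1 Proofs of the Hard Examples

For $k\le N$ and $\theta\in\{\pm1\}^k$, define a distribution on $[k]\times\{\pm1\}$ by

$$q_\theta(j,s)=\frac{1+\gamma s\theta_j}{2k},\qquad\gamma=\frac18\sqrt{\frac kN}.$$

In each lower bound we take $\theta$ uniformly random and bound the average excess risk. Some $\theta$ attains at least this average.

**Lemma A.1.** *Let the observation $O$ consist of $N$ independent draws from $q_\theta$ and any independent randomness. Then $m_j=\mathbb E[\theta_j\mid O]$ satisfies $\mathbb E|m_j|\le1/5$. Consequently, $\mathbb P(\theta_jv>0)\le3/5$ for every real function $v$ of $O$.*

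*Proof.* Flipping $\theta_j$ changes the law of $O$ by Kullback–Leibler divergence

$$\frac{N\gamma}{k}\ln\frac{1+\gamma}{1-\gamma}\le\frac{3N\gamma^2}k=\frac3{64}.$$

By Pinsker's inequality and convexity, the laws of $O$ given $\theta_j=1$ and $\theta_j=-1$ have total variation distance at most $\sqrt{3/128}<1/5$. This distance equals $\mathbb E|m_j|$. Finally, $\mathbb P(\theta_jv>0\mid O)\le(1+|m_j|)/2$. □

Both examples realize the same margins. Put $b=\epsilon/11$, take $0<\omega\le k^{-1/2}$, and set $\eta=b\omega$. Define

$$V_{j,s}=\{b(\omega e_0\pm e_i):i\in[k]\}\cup\{bse_j\},$$

$$M_{j,s}(w)=\min_{z\in V_{j,s}}\langle w,z\rangle=\min\{A(w),\,bsw_j\},\qquad A(w)=\eta w_0-b\max_{i\in[k]}|w_i|.$$

**Lemma A.2.** *For every $w\in W$:*

*(a) $A(w)-\eta\le M_{j,s}(w)\le A(w)$;*

*(b) $M_{j,s}(w)+M_{j,-s}(w)\le0$ and $M_{j,s}(w)\le\frac\eta2\mathbb 1[sw_j>0]$.*

*Moreover, $w^\theta=0.8e_0+0.4\omega\sum_j\theta_je_j$ lies in $W$, and $M_{j,s}(w^\theta)=0.4\eta s\theta_j$.*

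*Proof.* Part (a) follows from $A(w)-bsw_j\le\eta$. Part (b) follows from $M_{j,s}\le bsw_j$ and $M_{j,s}\le\frac12(A+bsw_j)\le\eta/2$. Finally, $\|w^\theta\|^2=0.64+0.16k\omega^2\le1$ and $A(w^\theta)=0.4\eta$. □

*Proof of Theorem 3.3.* Take $N=t$. Choose

$$\eta=\min\Big\{\tau,\ \gamma,\ \frac b{10\sqrt k}\Big\},$$

and let $\alpha$ satisfy $2\sin\alpha=\omega=\eta/b$.

**Step 1: the features.** The function $F_0$ is the median of three $1$-Lipschitz functions, and $(F_1,\dots,F_k)$ is $10$-Lipschitz. Hence $F$ is $11$-Lipschitz, which proves (1). Also, $F$ is odd and $F(\mu_{j,s})=\omega e_0$. Thus $f(X)=Y\eta e_0$ in every environment, which proves (2).

Let $x\in\mathcal B(\mu_{j,s})$. Since $x_0\ge2\cos\alpha-1\ge\omega$, we have $F_0(x)=u(x)$. Since $\|(x_1,\dots,x_k)\|\le1.1<0.8\sqrt2$, at most one of $F_1(x),\dots,F_k(x)$ is nonzero. There are two cases.

- If $\max_{i\in[k]}|x_i|\le1$, then $F(x)$ lies on a segment from $\omega e_0-e_i$ to $\omega e_0+e_i$.
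- Otherwise $sx_j>1$, and $F(x)$ lies on the segment from $se_j$ to $\omega e_0+se_j$.

So the projection is inactive, and $f(\mathcal B(\mu_{j,s}))$ lies in the convex hull of $V_{j,s}$. Every point of $V_{j,s}$ is attained, at the inputs $\mu_{j,s}\pm e_i$ for $i\in[k]$ and $\mu_{j,s}+s(1-\omega)e_j$. By oddness,

$$\mathcal R_{\mathcal D_{j,s}}(w)=\phi(M_{j,s}(w)).$$

Lemma A.2(a) now bounds every discrepancy by $\eta\le\tau$, which proves (3).

**Step 2: the risk.** Let $p_\theta$ draw the index $(j,s)$ from $q_\theta$. The training data can be simulated from the $t$ indices, so Lemma A.1 applies. Write $M_\pm=M_{j,\pm\theta_j}(w)$. By Lemma A.2(b),

$$\tfrac{1+\gamma}2M_++\tfrac{1-\gamma}2M_-=\tfrac{1-\gamma}2(M_++M_-)+\gamma M_+\le\tfrac{\gamma\eta}2\mathbb 1[\theta_jw_j>0].$$

With (A.1) and Lemma A.1, this gives

$$\mathbb E\,\mathcal L_{p_\theta}(\hat w)\ge\ln2-\tfrac{\gamma\eta}4\cdot\tfrac35=\ln2-0.15\gamma\eta.$$

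On the other hand, $\mathcal L_{p_\theta}(w^\theta)\le\ln2-0.2\gamma\eta+0.02\eta^2$. Since $\eta\le\gamma$, the average excess risk is at least

$$0.03\gamma\eta=0.03\min\Big\{\frac\tau8\sqrt{\frac kt},\ \frac k{64t},\ \frac{\epsilon}{880\sqrt t}\Big\}.$$

As $k\ge\frac12\min\{l,t\}$ and $\tau\le1$, claim (4) follows. □

*Proof of Theorem 3.4.* Take $k=\min\{l-1,t\}$ and $N=t$. Define $\kappa>0$, $u^\star$ and $\eta$ by

$$\kappa^2=\min\Big\{\frac{\tau\gamma}8,\ \gamma^2,\ \frac{b^2}{64k}\Big\},\qquad u^\star=\ln\frac{1+\kappa}{1-\kappa},\qquad\eta=2.5u^\star.$$

Since $\kappa\le1/8$, we have $\eta\le8\kappa$. Hence $\omega=\eta/b\le k^{-1/2}$, as Lemma A.2 requires.

**Step 1: the construction.** Choose a unit vector $v$ of the given norm and a linear functional $\Lambda$ of dual norm one with $\Lambda(v)=1$. All points of all $V_{j,s}$ have Euclidean norm at most $\epsilon/2$, and both $V_{j,+1}$ and $-V_{j,-1}$ contain $be_j$. So there is a continuous piecewise linear curve $P$ from $\mathbb R$ into the ball of radius $\epsilon/2$ such that, for each $j\in[k]$:

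- $P(5j)=be_j$;
- on $[5j,5j+2]$, it is a polygonal path with vertex set $V_{j,+1}$;
- on $[5j-2,5j]$, it is a polygonal path with vertex set $-V_{j,-1}$.

Let $f=P\circ\Lambda$, which has strength at most $\epsilon$. The example $\xi_{j,s}=((5j+s)v,\,s)$ has adversarial loss $\phi(M_{j,s}(w))$ under the head $w$. The attack balls of $\xi_{j,+1}$ and $\xi_{j,-1}$ both contain the point $5jv$.

With probability $\kappa/\gamma$, the environment $\mathcal D_{j,s}$ returns $\xi_{j,s}$. Otherwise it returns one of the $2k$ examples uniformly at random. By Lemma A.2(a), all discrepancies are at most $\kappa\eta/\gamma\le8\kappa^2/\gamma\le\tau$. Let $p_\theta$ draw $(j,s)$ from $q_\theta$. The overall probability of $\xi_{j,s}$ is then $(1+\kappa s\theta_j)/(2k)$.

**Step 2: the risk.** Every predictor $h$ satisfies

$$\mathcal L_{p_\theta}(h)\ge\frac1k\sum_j\Phi\big(\theta_jh(5jv)\big),\qquad\Phi(u)=\tfrac{1+\kappa}2\phi(u)+\tfrac{1-\kappa}2\phi(-u).$$

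The function $\Phi$ is minimized at $u^\star=0.4\eta$, and Lemma A.2 gives $\mathcal L_{p_\theta}(w^\theta)=\Phi(u^\star)$. This proves (1).

By (A.1), $\Phi(u)\ge\ln2$ for $u\le0$, whereas $\Phi(u^\star)\le\Phi(2\kappa)\le\ln2-\kappa^2/2$. The data can again be simulated from the $t$ indices. Lemma A.1 therefore gives average excess risk at least $\frac25\cdot\frac{\kappa^2}2$. Finally, $\epsilon^2/k\ge\tau\ge\tau\gamma$, so

$$\kappa^2\ge c'\min\{\tau\gamma,\gamma^2\}\ge c''\min\{\tau,\tau\sqrt{l/t},l/t\}\ge c''r.\qquad\square$$

### A.2 Proof of the Upper Bound

We use two published results.

**Brascamp–Lieb inequality** [8; 2]. *Let $\pi\propto e^{-U_0-U_1}$ be a probability density on the open unit ball, where $U_0$ is $C^2$ with positive definite Hessian and $U_1$ is bounded and convex. Every Lipschitz $G$ satisfies*

$$\operatorname{Var}_\pi(G)\le\int\nabla G^\top(\nabla^2U_0)^{-1}\nabla G\,d\pi.$$

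For smooth $U_1$, this is the usual statement combined with $\nabla^2U_1\succeq0$. The general case follows by smooth convex approximation.

**Subadditivity of matrix cumulants** [22, Lemma 3.4]. *Independent bounded random symmetric matrices $X_i$ satisfy $\mathbb E\operatorname{tr}\exp(\sum_iX_i)\le\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{X_i})$.*

For an example $\xi=(x,y)$, write

$$z_\xi=yf(x),\quad M_\xi(w)=\inf_{x'\in\mathcal B(x)}y\langle w,f(x')\rangle,\quad g_\xi=\phi\circ M_\xi,\quad g^0_\xi(w)=\phi(\langle w,z_\xi\rangle).$$

Thus $g_\xi$ is the adversarial loss and $g^0_\xi$ is the clean loss.

**Lemma A.3.** *The following hold on $W$.*

*(a) The loss $g_\xi$ is convex and $1$-Lipschitz, with values in the interval $[\phi(1),\phi(-1)]$ of length one.*

*(b) For $s\in[0,1]$,*

$$g_\xi((1-s)w+su)\le(1-s)g_\xi(w)+sg_\xi(u)-\tfrac{s(1-s)}{12}\big(M_\xi(w)-M_\xi(u)\big)^2.$$

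*(c) The function $g_\xi-K_\xi$ is convex, where $K_\xi(w)=\frac1{24}\langle w,z_\xi\rangle^2-\frac{\epsilon^2}{12}\|w\|^2$.*

*(d) The function $g_\xi-g_\xi^0$ is bounded by $\epsilon$ in absolute value and is $2\epsilon$-Lipschitz.*

*Proof.* The margin $M_\xi$ is concave, $1$-Lipschitz and takes values in $[-1,1]$. On that interval $\phi$ is decreasing and $\frac16$-strongly convex. This gives (a) and (b).

The function $E(w)=M_\xi(w)-\langle w,z_\xi\rangle$ is an infimum of linear functions of norm at most $\epsilon$. It is therefore $\epsilon$-Lipschitz and bounded by $\epsilon$. With $v=w-u$,

$$\langle v,z_\xi\rangle^2\le2\big(M_\xi(w)-M_\xi(u)\big)^2+2\epsilon^2\|v\|^2.$$

So the term subtracted in (b) is at least $s(1-s)K_\xi(v)$. This quantity equals $(1-s)K_\xi(w)+sK_\xi(u)-K_\xi((1-s)w+su)$, which proves (c).

For (d), the bound on values follows from $|\phi'|\le1$. Along a unit-speed segment with direction $v$, the derivative of $g_\xi-g^0_\xi$ is almost everywhere

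$$\phi'(M_\xi)\,\partial_vE+\big(\phi'(M_\xi)-\phi'(\langle w,z_\xi\rangle)\big)\langle v,z_\xi\rangle.$$

Its absolute value is at most $\epsilon+\epsilon/4$. □

Put $\beta=l/\lambda$ and $\psi(w)=-\ln(1-\|w\|^2)$, so that $\pi\propto e^{-\beta(\widehat{\mathcal R}+\lambda\psi)}$. For $\|w\|<1$, define

$$\|v\|_w^2=v^\top\nabla^2\psi(w)v=\frac{2\|v\|^2}{1-\|w\|^2}+\frac{4\langle w,v\rangle^2}{(1-\|w\|^2)^2}.$$

Then $\nabla^2\psi\succeq2I$. We also have the Dikin ellipsoid property

$$\|v\|_w\le1\ \Longrightarrow\ w\pm v\in W.\tag{A.2}$$

Indeed, with $x=2\langle w,v\rangle/(1-\|w\|^2)$, the increase $\|w+v\|^2-\|w\|^2$ is at most $(1-\|w\|^2)(x+\frac{1-x^2}2)\le1-\|w\|^2$.

**Lemma A.4.** *For every $u\in W$, $\int\widehat{\mathcal R}\,d\pi\le\widehat{\mathcal R}(u)+2\lambda$. The average of $\operatorname{Var}_\pi(g_\xi)$ over the training examples is at most $24\lambda$.*

*Proof.* For $s\in(0,1)$, the map $Tw=(1-s)w+su$ sends $W$ into $W$. It has Jacobian $(1-s)^l$ and satisfies $1-\|Tw\|^2\ge(1-s)(1-\|w\|^2)$. Changing variables in $\pi(TW)\le1$ gives

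$$(1-s)^{2l}\int e^{\beta(\widehat{\mathcal R}(w)-\widehat{\mathcal R}(Tw))}d\pi\le1.$$

Let $J(w)$ be the training average of $(M_\xi(w)-M_\xi(u))^2$. Jensen's inequality and Lemma A.3(b) imply

$$\int\Big(\widehat{\mathcal R}-\widehat{\mathcal R}(u)+\frac{1-s}{12}J\Big)d\pi\le2\lambda\,\frac{-\ln(1-s)}s.$$

Letting $s\to0$ proves the first claim. If $u$ minimizes $\widehat{\mathcal R}$, it also gives $\int J\,d\pi\le24\lambda$. The second claim follows because $\operatorname{Var}_\pi(g_\xi)\le\int(M_\xi-M_\xi(u))^2d\pi$. □

**Lemma A.5.** *Let $z_1,\dots,z_N$ be independent random vectors in the unit ball of $\mathbb R^l$, and let $\widehat\Sigma=\frac1N\sum_iz_iz_i^\top$. Let $\chi\ge0$ be the least number with $\mathbb E\widehat\Sigma\preceq2\widehat\Sigma+\chi I$. Then $\|\chi\|_{L^2}\le3\rho(N)$.*

*Proof.* First, $\chi\le\|\mathbb E\widehat\Sigma-\widehat\Sigma\|_F$, whose second moment is at most $1/N$.

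Second, $e^{-z_iz_i^\top}\preceq I-\frac12z_iz_i^\top$ and $\log Y\preceq Y-I$. Hence $\log\mathbb Ee^{-z_iz_i^\top}\preceq-\frac12\mathbb Ez_iz_i^\top$. Subadditivity, with one additional constant summand, gives

$$\mathbb E\operatorname{tr}\exp\big(\tfrac N2\mathbb E\widehat\Sigma-N\widehat\Sigma\big)\le l.$$

Thus $\mathbb P(N\chi/2>x)\le le^{-x}$ for $x\ge0$. Integrating yields $\|\chi\|_{L^2}\le2\sqrt{2l}/N\le3l/N$. □

Let $\widehat{\mathcal R}_1$ be the empirical risk on the first environment. Define the total gap and the within-environment gap by

$$\Gamma=\mathbb E\int(\mathcal L_p-\widehat{\mathcal R})\,d\pi,\qquad\Gamma_0=\mathbb E\int(\mathcal R_{\mathcal D_1}-\widehat{\mathcal R}_1)\,d\pi.$$

We compute them with two replacements. Each exchanges an old loss $U$ for a new loss $U'$.

- **Environment replacement** ($N=t$). Draw a fresh $\mathcal D_1'\sim p$ and $n$ examples from it. Here $U=\widehat{\mathcal R}_1$, and $U'$ is the empirical risk on the new examples.
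- **Example replacement** ($N=tn$). Here $U$ is the loss of the first example of the first environment, and $U'$ is the loss of a fresh example from $\mathcal D_1$.

Put $\Delta=U'-U$. For $s\in[0,1]$, let $\pi_s$ be the density of Algorithm 1 with $\widehat{\mathcal R}+s\Delta/N$ in place of $\widehat{\mathcal R}$. By symmetry of the data, $\mathbb E\int\Delta\,d\pi_0$ equals $\Gamma$ for the first replacement and $\Gamma_0$ for the second.

Exchanging old and new preserves the joint law, swaps $\pi_0$ with $\pi_1$, and negates $\Delta$. Let $H$ be any bounded random function on $W$ that is also negated by this exchange. Since $\frac d{ds}\int H\,d\pi_s=-\frac\beta N\operatorname{Cov}_{\pi_s}(H,\Delta)$,

$$\mathbb E\int H\,d\pi_0=\frac12\,\mathbb E\int H\,(d\pi_0-d\pi_1)=\frac\beta{2N}\,\mathbb E\int_0^1\operatorname{Cov}_{\pi_s}(H,\Delta)\,ds.\tag{A.3}$$

The Brascamp–Lieb inequality with $U_0=\beta\lambda\psi$ also gives, for every Lipschitz $H$,

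$$\beta\operatorname{Var}_{\pi_s}(H)\le\frac{\operatorname{Lip}(H)^2}{2\lambda}.\tag{A.4}$$

**Lemma A.6.** *If $\lambda\ge\rho(tn)$, then $\Gamma_0\le360\lambda$. If $\lambda\ge\rho(t)$, then $\Gamma\le360\lambda$.*

*Proof.* Use (A.3) with $H=\Delta$ for the corresponding replacement. If $\lambda\ge N^{-1/2}$, then (A.4) bounds the gap by $1/(\lambda N)\le\lambda$.

Otherwise $\lambda\ge l/N$, so $\beta\le N$. Since $|\Delta|\le1$, the density of $\pi_s$ relative to either $\pi_0$ or $\pi_1$ is at most $e^2$. Therefore

$$\operatorname{Var}_{\pi_s}(\Delta)\le2e^2\big(\operatorname{Var}_{\pi_0}(U)+\operatorname{Var}_{\pi_1}(U')\big).$$

By Lemma A.4, symmetry and convexity of the variance, each variance on the right has expectation at most $24\lambda$. The gap is at most $48e^2\lambda<360\lambda$. □

From now on we use the environment replacement, and we set

$$G=\mathcal R_{\mathcal D_1'}-\mathcal R_{\mathcal D_1},\qquad\mathcal V=\frac\beta{2t}\,\mathbb E\int_0^1\operatorname{Var}_{\pi_s}(G)\,ds.$$

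**Lemma A.7.** *We have $\Gamma\le\Gamma_0+\tau$ and $\Gamma\le2\Gamma_0+\mathcal V$. Moreover, $\mathcal V\le l\tau^2/(2\lambda t)$.*

*Proof.* Integrating out the new examples gives $\Gamma-\Gamma_0=\mathbb E\int G\,d\pi_0$. The first and third claims follow from $|G|\le d(\mathcal D_1,\mathcal D_1')$. Next apply (A.3) with $H=G$ and with $H=\Delta$. Since $2\operatorname{Cov}(G,\Delta)\le\operatorname{Var}(G)+\operatorname{Var}(\Delta)$, we obtain $2(\Gamma-\Gamma_0)\le\mathcal V+\Gamma$. □

**Lemma A.8.** *Let $\sigma=\tau+2\epsilon$. If $\lambda\ge\rho(tn)$, then $\mathcal V\le(48\sigma^2/\lambda+45\sigma)/t$.*

*Proof.* Write $\mathcal R^0_{\mathcal D}=\mathbb E_{\xi\sim\mathcal D}\,g_\xi^0$ and $\Sigma_{\mathcal D}=\mathbb E_{\xi\sim\mathcal D}\,z_\xi z_\xi^\top$. By Lemma A.3(d),

$$\sup_W|\mathcal R_P^0-\mathcal R_Q^0|\le\delta(P,Q):=d(P,Q)+2\epsilon.$$

If $P,Q\sim p$ are independent or identical, then $\|\delta(P,Q)\|_{L^2}\le\sigma$.

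**Step 1: a small discrepancy makes the curvatures comparable.** For a unit vector $u$, the second difference $\mathcal R^0_{\mathcal D}(u)+\mathcal R^0_{\mathcal D}(-u)-2\ln2$ lies between $\frac16u^\top\Sigma_{\mathcal D}u$ and $\frac14u^\top\Sigma_{\mathcal D}u$. Hence

$$\Sigma_P\preceq\tfrac32\Sigma_Q+12\,\delta(P,Q)I.$$

Take $P\in\{\mathcal D_1,\mathcal D_1'\}$ and either the old or the new dataset. Average this inequality over the $t$ environments $Q$ of that dataset, and apply Lemma A.5 conditionally on the environments. This bounds $\Sigma_P$ by three times the empirical second-moment matrix of the dataset, plus a multiple of $I$ whose coefficient has $L^2$ norm at most $12\sigma+4.5\lambda$.

Let $\zeta$ be the largest of the four coefficients. Let $\widehat\Sigma_s$ be the mixture of the old and new empirical matrices with weights $1-s$ and $s$. Then

$$\Sigma_{\mathcal D_1},\ \Sigma_{\mathcal D_1'}\preceq3\widehat\Sigma_s+\zeta I,\qquad\|\zeta\|_{L^2}\le24\sigma+9\lambda.\tag{A.5}$$

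**Step 2: from values to gradients.** Let $G^0=\mathcal R^0_{\mathcal D_1'}-\mathcal R^0_{\mathcal D_1}$ and $\delta=\delta(\mathcal D_1,\mathcal D_1')$. Fix $v\ne0$. On $W$ we have $|G^0|\le\delta$ and, by (A.5),

$$|v^\top\nabla^2G^0\,v|\le\nu:=\tfrac14\big(3v^\top\widehat\Sigma_sv+\zeta\|v\|^2\big).$$

Let $\|w\|<1$ and $0<h\le1/\|v\|_w$. By (A.2), $w\pm hv\in W$. As in Landau's inequality, Taylor's formula at these two points gives $|\partial_vG^0(w)|\le\delta/h+h\nu/2$. Choosing $h=\min\{1/\|v\|_w,\sqrt{2\delta/\nu}\}$ yields

$$|\partial_vG^0(w)|\le\delta\|v\|_w+\sqrt{2\delta\nu}.$$

This bound is immediate if $\delta=0$ or $\nu=0$. Squaring it,

$$(\partial_vG^0(w))^2\le2\delta^2\|v\|_w^2+3\delta\,v^\top\widehat\Sigma_sv+\delta\zeta\|v\|^2.\tag{A.6}$$

**Step 3: from gradients to variance.** Put

$$\vartheta=\frac\lambda{\lambda+\epsilon^2},\qquad K(w)=\tfrac1{24}w^\top\widehat\Sigma_sw-\tfrac{\epsilon^2}{12}\|w\|^2.$$

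The function $\widehat{\mathcal R}+s\Delta/t$ is a weighted average of losses $g_\xi$, and $K$ is the same average of the $K_\xi$. By Lemma A.3(a),(c) and $0<\vartheta\le1$, the function $\widehat{\mathcal R}+s\Delta/t-\vartheta K$ is convex. Since $\vartheta\epsilon^2\le\lambda$ and $\nabla^2\psi\succeq2I$,

$$\nabla^2(\vartheta K+\lambda\psi)\succeq\Omega:=\tfrac\vartheta{12}\widehat\Sigma_s+\tfrac\lambda2\nabla^2\psi\succeq\lambda I.$$

By (A.6), $(\partial_vG^0)^2\le Z\,v^\top\Omega v$ for all $v$, where

$$Z=\frac{4\delta^2+\delta\zeta}\lambda+36\delta\Big(1+\frac{\epsilon^2}\lambda\Big).$$

Equivalently, $(\nabla G^0)^\top\Omega^{-1}\nabla G^0\le Z$. The Brascamp–Lieb inequality with $U_0=\beta(\vartheta K+\lambda\psi)$ gives $\beta\operatorname{Var}_{\pi_s}(G^0)\le Z$. By Cauchy–Schwarz, (A.5) and $\epsilon^2\le\sigma/2$,

$$\mathbb EZ\le46\sigma^2/\lambda+45\sigma.$$

Finally, $G-G^0$ is $4\epsilon$-Lipschitz by Lemma A.3(d). So (A.4) gives $\beta\operatorname{Var}_{\pi_s}(G-G^0)\le8\epsilon^2/\lambda\le2\sigma^2/\lambda$. Combining the two parts,

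$$\beta\,\mathbb E\operatorname{Var}_{\pi_s}(G)\le96\sigma^2/\lambda+90\sigma.$$

Integrating over $s$ and dividing by $2t$ completes the proof. □

*Proof of Theorem 4.1.* Apply Lemma A.4 with a minimizer $u$ of $\mathcal L_p$. By Jensen's inequality,

$$\mathbb E\,\mathcal L_p(\hat w)\le\Gamma+\mathbb E\int\widehat{\mathcal R}\,d\pi\le\min_W\mathcal L_p+2\lambda+\Gamma.$$

Lemma A.6 gives $\Gamma_0\le360\lambda$. Since $\lambda\ge r$, one of four cases holds.

- If $\lambda\ge\tau$, then Lemma A.7 gives $\Gamma\le361\lambda$.
- If $\lambda\ge\tau\sqrt{l/t}$, then Lemma A.7 gives $\mathcal V\le\lambda/2$ and $\Gamma\le721\lambda$.
- If $\lambda\ge(\tau+\epsilon)/\sqrt t$, then $\sigma\le2\lambda\sqrt t$. Lemma A.8 gives $\mathcal V\le282\lambda$, and so $\Gamma\le1002\lambda$.
- If $\lambda\ge l/t$, then Lemma A.6 gives $\Gamma\le360\lambda$. □

### A.3 Proofs of the Average Case

**Lemma A.9.** *Let $k=\min\{l,N\}$ and $b\in[0,1]$. Take $\mathcal X=[k]$, $f(j)=be_j$ and no attack. Given $N$ labeled examples $(j,s)\sim q_\theta$, every learner with values in $W$ has, for some $\theta$, expected excess risk at least $\frac1{512}\min\{b/\sqrt N,l/N\}$.*

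*Proof.* Put $x=b\sqrt{\mathbb E\|\hat w\|^2/k}\le b/\sqrt k$ and $\eta=\min\{b/\sqrt k,\gamma\}$. By Lemma A.1, $\mathbb E\sum_jm_j^2\le k/4$. The strengthened lower bound in (A.1) and Cauchy–Schwarz give

$$\mathbb E\,\mathcal R_{q_\theta}(\hat w)\ge\ln2-\frac{\gamma b}{2k}\,\mathbb E\sum_jm_j\hat w_j+\frac{x^2}{12}\ge\ln2-\frac{\gamma x}4+\frac{x^2}{12}\ge\ln2-\frac{\gamma\eta}4.$$

The last step uses both $x\le b/\sqrt k$ and $\gamma x/4-x^2/12\le3\gamma^2/16$.

For $b>0$, the head $\eta\theta/b$ lies in $W$ and has risk at most $\ln2-\gamma\eta/2+\eta^2/8\le\ln2-3\gamma\eta/8$. The average excess risk is therefore at least

$$\frac{\gamma\eta}8=\min\Big\{\frac b{64\sqrt N},\ \frac k{512N}\Big\},$$

which implies the claim. The case $b=0$ is trivial. □

*Proof of Theorem 3.1.* The upper bound is Theorem 4.1 with $\lambda=r+\rho(tn)$.

For the lower bound, first apply Lemma A.9 with $b=1$ and $N=tn$, taking $p$ concentrated on the single environment $q_\theta$. This prior is $0$-aligned, so $\mathfrak M\ge\rho(tn)/512$.

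Next apply it with $b=\tau$ and $N=t$, letting each environment be the point mass at an example drawn from $q_\theta$. All discrepancies are at most $\phi(-\tau)-\phi(\tau)=\tau$. Hence

$$\mathfrak M\ge\tfrac1{512}\min\{\tau/\sqrt t,\ l/t\}.$$

If $l=1$, $\tau=0$ or $\epsilon\le\tau$, this minimum is at least $r/2$. Otherwise Theorem 3.3 applies, and the minimum in its part (4) is at least $r/2$. Thus $\mathfrak M$ is at least a constant multiple of both $r$ and $\rho(tn)$, and hence of their sum. □

*Proof of Corollary 3.2.* If $\mathfrak M\le a$, then $\rho(tn)\le a/c$ and $r\le a/c<\tau$. So one of the last three terms defining $r$ is at most $a/c$. Solving these inequalities gives the necessary conditions. Conversely, for large enough $C'$, the sufficient conditions make both $r$ and $\rho(tn)$ at most $a/(2C)$. Finally, $a\ge\tau^2$ implies $l\tau^2/a^2\le l/a$, which gives the last formula. □
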